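# Selecting Difficult Pairs Turns Unsupervised Contrastive Learning into Exact Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin tuning and temperature scaling have been proposed as remedies for difficult examples in contrastive learning. Their analysis uses labels to identify the difficult pairs. The algorithm has no labels, and instead flags the negatives whose learned similarity lies between two percentiles. In this paper, we determine what the resulting loss optimizes when the band starts at the top $1/m$ of the negatives. Once an explicit selection strength reaches order $m$, on every augmentation graph and in every dimension $k\ge m-1$, the global minimizers are exactly the maps that send the parts of a minimum balanced $m$-cut to the vertices of a regular simplex. The order $m$ is necessary. Exact neural collapse therefore needs no labels, conditional independence, or disconnected classes. We also locate the exact threshold at which the negative term starts to prefer a simplex, and show that arbitrarily weak selection gives exact collapse on sufficiently separated classes. Finally, we prove a linear probing bound without the quadratic Cheeger loss of spectral analyses.

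## 1 Introduction

Zhang et al. (2025) observe that difficult examples, which resemble samples of other classes, can degrade unsupervised contrastive learning. In a block model, they propose margins and temperatures that restore the similarity graph of data without such examples. These corrections depend on the labels of both samples in a pair.

Their experiments use a label-free substitute. The negatives of an anchor are sorted by their current similarity to it. With $m$ classes, roughly the top $1/m$ are presumed to share its class and are left alone. The next band, down to a second percentile, is declared difficult and receives a margin and a lower temperature. This rule is circular, since the representation decides which pairs are difficult and these pairs then shape the representation. It falls outside their theory, and leads to the following question:

> *What does contrastive learning learn when it selects its own difficult pairs?*

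The rule contains no prototypes or cluster assignments, and the usual InfoNCE denominator favors uniformly spread features (Wang & Isola, 2020). Nevertheless, we prove that strong selection makes the loss an exact formulation of a discrete clustering problem. In earlier exact collapse theorems, the clusters are built into the data model or the loss (Awasthi et al., 2022; Jiang et al., 2023; Luthra et al., 2025; Nguyen et al., 2026). Here the graph is arbitrary and need not have any clusters.

Our contributions are as follows.

- We express the selection rule as a rank-weighted loss and identify its strength $\theta$. The negative term is always minimized by a simplex if and only if $\theta\ge0$ (Theorem 3.1).
- We prove that for $\theta\ge800m$, the minimizers of the full loss on every graph are exactly the simplex representations of minimum balanced cuts. For $m\ge3$ and $\theta<m/32$, this fails (Theorem 4.1). The combination of margin and temperature reaches the required strength, whereas for $m\ge33$ no margin alone does.
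- We show that weak selection already cancels the effect of mildly difficult examples exactly (Theorem 4.3).
- We bound the linear probing error under strong selection by $20\delta/\phi$, where $\delta$ is the labeling error and $\phi$ is the $(m+1)$-way expansion. We give graphs on which this bound tends to zero while plain InfoNCE stays at chance (Theorem 4.5 and Proposition 4.6).

Related works are discussed in Appendix A, and the proofs are in Appendix B.

## 2 Ranks Create a Corner: A One-Sample Example

Place $m\ge3$ finite classes of equal size at the vertices $v_1,\dots,v_m$ of a regular simplex on the unit sphere. Let $x$ be a sample of class 1 whose positives fall in class $j$ with probability $p_j$. Move its feature a distance $t$ along the sphere in a direction $h\perp v_1$.

To first order, alignment improves in proportion to $t\langle h,\sum_jp_jv_j\rangle$. This vanishes for every $h$ only if $p_2=\dots=p_m$. The InfoNCE denominator weights the other classes equally, and their vectors sum to $-v_1$, so it changes only by $O(t^2)$. Thus a single sample that leans toward one other class makes the simplex suboptimal.

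Now turn on the selection and move $x$ toward $v_2$. Its similarities to class 2 rise, and those to classes $3,\dots,m$ fall by the same total amount. These similarities were tied. The rising ones now rank first and enter the band, while some of the falling ones lie below it. If the band has extra weight, the two changes no longer cancel and the cost is linear in $t$. The loss has a corner, which can hold $x$ in place.

This picture is local. The rest of the paper proves a global version that is uniform over all graphs and dimensions.

## 3 Theoretical Characterization of What Selection Rewards

### 3.1 Preliminaries

**Augmentation graph.** Following HaoChen et al. (2021), a positive pair $(x,x^+)$ consists of two independent augmentations of one natural sample $\bar x$. Let $\mu$ be their common marginal on $\mathcal X$. We write $\mathbb E_+$ for expectation over positive pairs, and $\mathbb E$ for expectation over independent samples from $\mu$.

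Fix an integer $m\ge2$. To make equal parts possible, we take $\mu$ to be either uniform on a finite set of size divisible by $m$, or atomless on a standard Borel space. Any other finite graph takes the second form after an independent uniform number is appended to each view. No further condition is placed on the graph.

**Notations.** Put $a=1/m$ and $q=-1/(m-1)$. A representation is a measurable map $f:\mathcal X\to\mathbb S^{k-1}$ with $k\ge m-1$. Its similarity is $s(x,x')=\langle f(x),f(x')\rangle$. Maps that agree almost everywhere are identified.

**Simplex representations.** A partition $\mathcal P=(C_1,\dots,C_m)$ is *balanced* if each part has measure $a$. Let $C(x)$ be the part containing $x$, and let $\operatorname{cut}(\mathcal P)=\Pr[x^+\notin C(x)]$. The *simplex representation* $f_{\mathcal P}$, unique up to an orthogonal map, has similarity $s_{\mathcal P}=1$ within parts and $s_{\mathcal P}=q$ across parts. Define
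$$d(f,\mathcal P)=\mathbb E\,|s(x,x')-s_{\mathcal P}(x,x')|.$$
This is zero exactly when $f$ is a simplex representation of $\mathcal P$.

### 3.2 Modeling of the Selection Mechanism

Let $Q_x:(0,1]\to[-1,1]$ be the nonincreasing rearrangement of $s(x,\cdot)$, so $Q_x(u)$ is the similarity at rank $u$. The difficult pairs are those with ranks in $(a,b]$, where $a<b\le1$. Zhang et al. call these endpoints *posHigh* and *posLow*.

Given a temperature $\tau>0$, a margin $\sigma\ge0$ and a scaling factor $\rho\in(0,1]$, the logit at rank $u$ is
$$\ell_u(z)=\begin{cases}(z+\sigma)/(\rho\tau),&a<u\le b,\\ z/\tau,&\text{otherwise.}\end{cases}$$
We study the population form of their combined loss, multiplied by $\tau$:
$$\mathcal L(f)=-\mathbb E_+s+U(f),\qquad U(f)=\tau\,\mathbb E\log\int_0^1e^{\ell_u(Q_x(u))}\,du. \tag{1}$$
Plain InfoNCE is the case $\sigma=0$, $\rho=1$.

Equation (1) makes three modeling choices. Ranks are computed for each anchor, with ties split at the endpoints. The same features enter the ranks and the loss, so there is no projector. Only negatives are flagged. This agrees with the margin loss that Zhang et al. analyze, although their experimental loss can also flag the positive pair.

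A simplex representation has the profile $Q^*$, equal to $1$ on $(0,a]$ and to $q$ on $(a,1]$. Its negative term is $U^*=\tau\log Z$, where
$$Z=ae^{1/\tau}+(b-a)e^{(q+\sigma)/(\rho\tau)}+(1-b)e^{q/\tau}.$$
Consequently,
$$\mathcal L(f_{\mathcal P})=U^*-1+\frac{\operatorname{cut}(\mathcal P)}{1-a}. \tag{2}$$
At $Q^*$, the slopes of the negative term above, inside and below the band are
$$\kappa_0=\frac{e^{1/\tau}}Z,\qquad \kappa_1=\frac{e^{(q+\sigma)/(\rho\tau)}}{\rho Z},\qquad \kappa_2=\frac{e^{q/\tau}}Z.$$
Let $\bar\kappa=[(b-a)\kappa_1+(1-b)\kappa_2]/(1-a)$ be the mean slope on $(a,1]$. We define the **selection strength** as
$$\theta=\min\{\bar\kappa-\kappa_0,\ \kappa_1-\bar\kappa\}.$$
It depends only on the hyperparameters. Its first entry measures the force that contracts clusters, and its second controls the corner of Section 2.

### 3.3 Optimal Geometry of the Negative Term

**Theorem 3.1 (Threshold for the Simplex).**

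(a) *If $\theta\ge0$, then for every $f$ there is a balanced partition $\mathcal P$ with*
$$U(f)\ge U^*+\frac{\theta}{264}\,d(f,\mathcal P).$$
*In particular, for $\theta>0$ the minimizers of $U$ are exactly the simplex representations.*

(b) *If $\theta<0$, there are a graph and a dimension for which no simplex representation is a local minimizer of $U$.*

Here and below, local minimality refers to the supremum norm on $f$.

**Discussions.** Since $\kappa_0>\kappa_2$, the condition $\theta\ge0$ is equivalent to $\bar\kappa\ge\kappa_0$, that is,
$$\frac{b-a}{\rho}\,e^{(q+\sigma)/(\rho\tau)}+(1-b)e^{q/\tau}\ge(1-a)e^{1/\tau}.$$
A large margin is enough to cross this threshold. The growth in (a) is linear, and the constant $264$ does not depend on $m$, $k$ or $|\mathcal X|$. This will allow the negative term to dominate the alignment term on every graph.

## 4 Theoretical Characterization of Exact Collapse

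We now restore the alignment term. We consider strong selection in Section 4.1, weak selection in Section 4.2, and downstream error in Section 4.3.

### 4.1 Strong Selection

**Theorem 4.1 (Exact Collapse on Every Graph).**

(a) *Let $\theta\ge800m$. For every augmentation graph, every $k\ge m-1$ and every $f$, there is a balanced partition $\mathcal P$ with*
$$\mathcal L(f)\ge\mathcal L(f_{\mathcal P})+\frac m{33}\,d(f,\mathcal P).$$
*Hence $f$ is a global minimizer if and only if it is a simplex representation of a balanced partition of minimum cut.*

(b) *Let $m\ge3$ and $\theta<m/32$. There are a graph and a dimension for which no simplex representation is a local minimizer of $\mathcal L$.*

**Discussions.** The two parts determine the threshold up to an absolute constant, uniformly in all the hyperparameters.

For a concrete choice, let $w=\min\{b-a,1-b\}>0$, $\rho\le w$ and $\sigma\ge\rho+1/(m-1)$. The band then has the largest logit at $Q^*$. This gives $\kappa_1\ge1/\rho$ and $\kappa_2\le\kappa_0\le\rho\kappa_1$, so $\theta\ge w/\rho-1$. Thus, at every base temperature, (a) applies when
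$$\rho\le\frac{w}{801m},\qquad \sigma\ge\frac1{m-1}+\rho.$$

Conversely, $(1-a)\bar\kappa\le1/\rho$, so for $m\ge3$ collapse on all graphs requires $\rho<32/(m-1)$. Margin tuning alone therefore cannot achieve it when $m\ge33$. The margin has a different role: with $\sigma=0$, the slope $\kappa_1$ tends to zero as $\rho\to0$, and the band is switched off. The lower endpoint also matters, since $b=1$ gives $\theta\le0$.

The same corner that fixes a good partition also fixes a bad one.

**Corollary 4.2 (Local Minimizers).** *If $\theta>18m$, then $f_{\mathcal P}$ is a local minimizer of $\mathcal L$ for every balanced partition $\mathcal P$.*

This is consistent with the finding of Wu et al. (2020) that aggressive percentile selection early in training leads to poor optima.

### 4.2 Weak Selection

On well-separated classes, the positives contract the clusters, and selection only needs to supply the corner. Put
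$$\theta_0=\min\{\kappa_1-\bar\kappa,\ \bar\kappa-\kappa_2\}.$$
This is positive whenever $b<1$ and $\kappa_1>\kappa_2$. The latter holds, for example, for $\rho=1$ and any $\sigma>0$.

**Theorem 4.3 (Exact Collapse under Weak Selection).** *Let $\mathcal P$ be balanced and $\varepsilon>0$. Suppose that $\Pr[x^+\notin C(x)\mid x]\le\varepsilon$ almost surely. Suppose also that the parts have spectral gap $\lambda$, meaning that*
$$\tfrac12\,\mathbb E_+\big[(h(x)-h(x^+))^2\,\mathbf 1\{x^+\in C(x)\}\big]\ge\lambda\,\mathbb E\operatorname{Var}(h(x)\mid C(x))$$
*for all $h\in L^2(\mu)$. If*
$$\theta_0\ge21m\varepsilon\qquad\text{and}\qquad\lambda\ge\frac{(\kappa_0-\bar\kappa)_+}{m}+28\varepsilon,$$
*then $f_{\mathcal P}$ is the unique global minimizer of $\mathcal L$, up to an orthogonal map.*

The minimizer does not depend on where the cross-class positives go. Without selection, Section 2 shows that any asymmetry in these positives moves it. Zhang et al. remove the effect of difficult examples in their block model using margins computed from labels. Theorem 4.3 does so using one margin and no labels.

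### 4.3 Error Bounds with and without Selection

**Assumption 4.4 (Balanced, recoverable labels).** The label $y(\bar x)$ is uniform on $m$ classes, and some classifier predicts it from $x$ with error at most $\delta$.

Let $\mathcal E(f)$ be the least error in predicting $y(\bar x)$ by the argmax of linear functions of $f(x)$. Define the $(m+1)$-way expansion
$$\phi=\inf_{A_1,\dots,A_{m+1}}\ \max_i\ \Pr[x^+\notin A_i\mid x\in A_i],$$
where the sets are disjoint and have positive measure. Set $\phi=1$ if no such family exists.

**Theorem 4.5 (Error Bound with Selection).** *Suppose that Assumption 4.4 holds and $\theta>0$. If $\mathcal L(f)\le\inf\mathcal L+\Delta$, then*
$$\mathcal E(f)\le5\max\Big\{1,\frac{792m}{\theta}\Big\}\,\frac{4\delta+\Delta}{\phi}.$$
*In particular, for $\theta\ge800m$ every minimizer has error at most $20\delta/\phi$.*

**Proposition 4.6 (Error without Selection).** *Fix $m\ge2$, $k\ge\max\{2,m-1\}$ and $\tau>0$. For all small $t>0$, there is a graph satisfying Assumption 4.4 with $\delta=kt$ and $\phi=\Omega(\sqrt t)$ on which plain InfoNCE has minimizers, all with error $1-1/m$. On the same graph, for any fixed selection with $\theta>0$, every $f$ with $\mathcal L(f)\le\inf\mathcal L+t$ has error $O(\sqrt t)$.*

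**Discussions.** At dimension $k=m$, the spectral bound of HaoChen et al. (2021), combined with the sharp higher-order Cheeger inequality of Li (2026), is $O(\delta\log m/\phi^2)$. Strong selection removes both the square and the logarithm. In exchange, it uses the number of classes and their balance, and its bound does not improve as $k$ grows. Proposition 4.6 shows that selection can improve the actual error, and not only an upper bound.

## 5 Conclusion

We have shown that selecting difficult pairs by percentile is a clustering mechanism. At strength zero, the negative term starts to prefer a simplex. At strength of order $m$, minimizing the full loss becomes exactly the minimum balanced cut problem.

The results concern the population loss (1) over unrestricted representations. We report no experiments and have not optimized the constants. The TinyImagenet parameters of Zhang et al. correspond to $m\approx77$ and $\theta<0<\theta_0$, so they lie in the weak regime. Sampled minibatches, and upper percentiles that are not reciprocals of integers, remain open.

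## References

- Ailon, Charikar, Newman (2008). Aggregating inconsistent information: ranking and clustering. *J. ACM*.
- Awasthi, Dikkala, Kamath (2022). Do more negative samples necessarily hurt in contrastive learning? arXiv:2205.01789.
- Baernstein, Taylor (1976). Spherical rearrangements, subharmonic functions, and \*-functions in $n$-space. *Duke Math. J.* 43.
- Bondell, Reich (2008). Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*.
- Chen, Luo, Li (2021). Intriguing properties of contrastive losses. *NeurIPS*.
- Frieze, Jerrum (1997). Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. *Algorithmica*.
- HaoChen, Wei, Gaidon, Ma (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. arXiv:2106.04156.
- Jiang, Nguyen, Aeron, Ishwar (2023). Hard-negative sampling for contrastive learning: optimal representation geometry and neural- vs dimensional-collapse. arXiv:2311.05139.
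- Li (2026). A sharp higher-order Cheeger inequality. arXiv:2609.35369.
- Luthra, Yang, Galanti (2025). Self-supervised contrastive learning is approximately supervised contrastive learning. arXiv:2506.04411.
- Nguyen, Aeron, Brown, Ishwar (2026). Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291.
- Papyan, Han, Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*.
- Rangapuram, Mudrakarta, Hein (2014). Tight continuous relaxation of the balanced $k$-cut problem. *NeurIPS*; arXiv:1505.06478.
- Robinson, Chuang, Sra, Jegelka (2020). Contrastive learning with hard negative samples. arXiv:2010.04592.
- Shmoys, Tardos, Aardal (1997). Approximation algorithms for facility location problems. *STOC*.
- Wang, Isola (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*.
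- Wang, Ma, Zhou, Hu, Li, Liu (2026). Internal discrepancy for contrastive learning: generalization bounds and downstream behaviors. arXiv:2610.32729.
- Wei, Shen, Chen, Ma (2021). Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*.
- Wu, Mosse, Zhuang, Yamins, Goodman (2020). Conditional negative sampling for contrastive learning of visual representations. arXiv:2010.02037.
- Zhang, Cui, Li, Wang (2025). Difficult examples hurt unsupervised contrastive learning: a theoretical perspective. arXiv:2501.01317.

## A Related Works

**Neural collapse.** The term is due to Papyan et al. (2020). Awasthi et al. (2022) prove simplex optimality for unsupervised losses with non-overlapping, equally likely latent classes. Jiang et al. (2023) treat general convex losses, and Nguyen et al. (2026) treat imbalanced classes. In these models, positives share a latent class. Luthra et al. (2025) prove collapse for a surrogate that uses labels to exclude same-class negatives. Wang et al. (2026) give conditions for approximate collapse. In Theorem 4.1, positives may cross the parts, and the partition is an output of the optimization.

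**Selecting negatives.** Wu et al. (2020) sample negatives from a percentile ring and study the bias and variance of the resulting estimator. Their population loss corresponds to $\rho=1$ and $\sigma\to\infty$ in (1), up to an additive constant. Robinson et al. (2020) relate worst-case negatives from other classes to sphere packing. That sorted weights create exact ties is familiar from regression (Bondell & Reich, 2008).

**Graph partitioning.** The simplex encoding of partitions appears in Frieze and Jerrum (1997). Rangapuram et al. (2014) design tight relaxations of balanced cuts using total variation and explicit constraints. Wei et al. (2021) bound the error of discrete consistency-based clustering under expansion, which is the idea behind the last step of Theorem 4.5. Our greedy choice of centers follows facility location rounding (Shmoys et al., 1997) and pivoting (Ailon et al., 2008). The additional ingredient here is a linear stability estimate for sorted similarities, with absolute constants.

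## B Proofs

### B.1 Proofs Related to Section 3.3

Write $\bar f=\mathbb Ef$, and define
$$M_x=\int_0^1Q_x=\langle f(x),\bar f\rangle,\qquad T_x=\int_0^a(1-Q_x),\qquad D_x=\int_a^1|Q_x-Q_x(b)|.$$
Their means are denoted by $M=\|\bar f\|^2$, $T$ and $D$. Put
$$\eta=\mathbb E\int_0^1|Q_x-Q^*|.$$
Let $N(x)$ be a set of measure $a$ on which $s(x,\cdot)$ is largest, with ties broken by a fixed measurable order. Let $\kappa(u)$ equal $\kappa_0,\kappa_1,\kappa_2$ on the three intervals of ranks.

We first bound $U-U^*$ below in terms of $M+T+D$. We then pass to $\eta$, and finally round to a partition.

**Lemma B.1.** *If $\kappa_1\ge\kappa_2$, then $U(f)-U^*\ge\bar\kappa M+(\bar\kappa-\kappa_0)T+\theta_0D$.*

*Proof.* Jensen's inequality for the density $e^{\ell_u(Q^*(u))}/Z$ gives
$$U(f)-U^*\ge\mathbb E\int_0^1\kappa\,(Q_x-Q^*). \tag{3}$$
Since $\int_0^1Q^*=0$ and $\int_a^1(\kappa-\bar\kappa)=0$, the right side equals
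$$\bar\kappa M+(\bar\kappa-\kappa_0)T+\mathbb E\int_a^1(\kappa-\bar\kappa)(Q_x-c_x) \tag{4}$$
for any constants $c_x$. Take $c_x=Q_x(b)$. Both factors in the last integral are nonnegative on $(a,b]$ and nonpositive on $(b,1]$. Moreover, $|\kappa-\bar\kappa|\ge\theta_0$ on both intervals. ∎

Formulas (3) and (4) hold for all parameters. By Taylor expansion, (3) is an equality up to $O(t^2)$ whenever $\sup_{x,u}|Q_x-Q^*|=O(t)$.

**Lemma B.2.** *We have $\eta\le6(M+T+D)$.*

*Proof.* Let $R_x$ be the mean of $Q_x$ on $(a,1]$. Using $(1-a)q=-a$, we get
$$(1-a)(R_x-q)=M_x+T_x,\qquad \int_a^1|Q_x-R_x|\le2D_x.$$
Therefore
$$\eta\le2T+2D+\mathbb E|M_x|. \tag{5}$$
The direct estimate $|M_x|\le\sqrt M$ is too weak, so we use the symmetry of $s$.

Call a pair *near* if $x'\in N(x)$ or $x\in N(x')$. For any pair,
$$|M_x-M_{x'}|\le\|f(x)-f(x')\|\,\|\bar f\|\le1-s(x,x')+M/2.$$
Hence near pairs contribute at most $2T+aM$ to $\mathbb E|M_x-M_{x'}|$.

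For the other pairs, use
$$|M_x-M_{x'}|\le|s(x,x')-R_x|+|s(x,x')-R_{x'}|+T_x+T_{x'}.$$
Each sample in such a pair lies outside the top set of the other. These pairs therefore contribute at most $4D+2T$. Thus
$$\mathbb E|M_x|\le M+\mathbb E|M_x-M_{x'}|\le(1+a)M+4T+4D.$$
Substituting into (5) proves the claim. ∎

Lift $f$ to the unit vectors $g=(\sqrt{1-a}\,f,\sqrt a)\in\mathbb R^{k+1}$. Their similarity is $K=(1-a)s+a$. For a balanced partition $\mathcal P$,
$$m\,\mathbb E\int|K(x,\cdot)-\mathbf 1_{N(x)}|\,d\mu=(m-1)\eta,$$
$$m\,\mathbb E\int|K(x,\cdot)-\mathbf 1_{C(x)}|\,d\mu=(m-1)\,d(f,\mathcal P). \tag{6}$$
With $K_+=\max\{K,0\}$, define
$$V=m\,\mathbb E\int_{C(x)}(1-K_+(x,\cdot))\,d\mu.$$
For any set $C$, we have $|K-\mathbf 1_C|=|K|+\mathbf 1_C(1-2K_+)$. Apply this to $C(x)$ and to $N(x)$, subtract, and use $\int_{N(x)}K_+\le a$. This gives
$$d(f,\mathcal P)\le\eta+\frac{2V}{m-1}. \tag{7}$$

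**Lemma B.3.** *Every $f$ has a balanced partition $\mathcal P$ with $d(f,\mathcal P)\le44\eta$.*

*Proof.* For a unit vector $z\in\mathbb R^{k+1}$, let $N_z$ be a set of measure $a$ on which $\langle z,g\rangle$ is largest. Put
$$e(z)=m\int|\langle z,g\rangle-\mathbf 1_{N_z}|\,d\mu.$$
This depends only on the rearrangement of $\langle z,g\rangle$, and is continuous in $z$. By (6), $\mathbb Ee(g(x))=(m-1)\eta$.

*Choosing centers.* For $i=1,\dots,m$, let $z_i$ minimize $e(z)$ subject to $\langle z,z_j\rangle\le1/2$ for all $j<i$. The constraint set is compact, and it is nonempty because $k+1\ge m$. The values $e_i=e(z_i)$ are nondecreasing. Let
$$S=\frac1m\sum_i\min\{e_i,1/8\}.$$

For $0\le t<1/8$, let $n(t)$ count the indices with $e_i\le t$. If $n(t)<m$, every $x$ with $e(g(x))\le t$ satisfies $\langle z_i,g(x)\rangle>1/2$ for some $i\le n(t)$. Otherwise $g(x)$ would have been a better next center.

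By Markov's inequality outside $N_{z_i}$, the set $\{\langle z_i,g\rangle>1/2\}$ has measure at most $(1+2e_i)/m$. Therefore
$$\mu\{e(g)\le t\}\le n(t)/m+2S.$$
This also holds when $n(t)=m$. Integrating gives
$$S=\int_0^{1/8}\Big(1-\frac{n(t)}m\Big)dt\le(m-1)\eta+\frac S4,$$
so $S\le\frac43(m-1)\eta$.

*Forming the parts.* Let $A_i=N_{z_i}\cap\{\langle z_i,g\rangle>7/8\}$. On $A_i$ we have $\|g-z_i\|<1/2$, while distinct centers are at distance at least $1$. Hence the sets $A_i$ are disjoint. Each has measure at most $a$, so they extend to a balanced partition with $C_i\supseteq A_i$.

On $C_i$, put $\chi=\min\{1,\|g-z_i\|^2\}$. Since $\mu(C_i\setminus A_i)=\mu(N_{z_i}\setminus A_i)$,
$$\int_{C_i}\chi\le2\int_{A_i}(1-\langle z_i,g\rangle)+\mu(N_{z_i}\setminus A_i)\le8\int_{N_{z_i}}(1-\langle z_i,g\rangle)\le\frac{8e_i}m.$$
The left side is also at most $1/m$, so $\mathbb E\chi\le8S$.

For $x,x'\in C_i$,
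$$1-K_+(x,x')=\min\{1,\tfrac12\|g(x)-g(x')\|^2\}\le\chi(x)+\chi(x').$$
Thus $V\le16S$. By (7), $d(f,\mathcal P)\le(1+128/3)\eta\le44\eta$. ∎

The next lemma supplies the example for the converse.

**Lemma B.4.** *Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$, and let $\mathcal P$ be balanced. In dimension $k=m-1+n$, put*
$$f_t(x)=\big(\sqrt{1-t}\,f_{\mathcal P}(x),\ \sqrt t\,x/\|x\|\big).$$
*Then*
$$U(f_t)-U^*\le t\Big(\frac{\bar\kappa-\kappa_0}m+\frac{\max_i\kappa_i}{\sqrt n}\Big)+O(t^2).$$

*Proof.* The similarity of $f_t$ is $(1-t)s_{\mathcal P}+ts'$, where $s'$ is the cosine of the angle between the inputs. We have $\int|s'(x,\cdot)|\,d\mu\le n^{-1/2}$. Rearrangement is a contraction in $L^1$, so
$$\int_0^1|Q_x-(1-t)Q^*|\le tn^{-1/2}.$$
It is also a contraction in $L^\infty$, so (3) is an equality up to $O(t^2)$. The claim follows from $\int_0^1\kappa Q^*=(\kappa_0-\bar\kappa)/m$. ∎

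*Proof of Theorem 3.1.* If $\theta\ge0$, then $\kappa_1\ge\bar\kappa\ge\kappa_0>\kappa_2$. All three coefficients in Lemma B.1 are then at least $\theta$. Lemma B.2 gives
$$U(f)-U^*\ge\theta\eta/6, \tag{8}$$
and Lemma B.3 proves (a).

If $\bar\kappa\ge\kappa_0$, then $\kappa_1\ge\bar\kappa$, because $\bar\kappa$ is an average of $\kappa_1$ and $\kappa_2<\kappa_0$. So $\theta<0$ implies $\bar\kappa<\kappa_0$. Lemma B.4 with large $n$ now proves (b). ∎

### B.2 Proofs Related to Section 4

The distance $d$ is measured on independent pairs, and positive pairs can have a very different distribution. The inner product structure lets us pass from the former to the latter.

**Lemma B.5.** *Let $\mathcal P$ be balanced, and write $d=d(f,\mathcal P)$.*

(i) *If $\Pr[x^+\notin C(x)\mid x]\le\varepsilon$ almost surely, then*
$$\mathbb E_+\big[(s-q)\mathbf 1\{x^+\notin C(x)\}\big]\le3m\varepsilon d.$$
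*In particular, $\mathbb E_+(s-s_{\mathcal P})\le3md$ on every graph.*

(ii) *A linear classifier on $f$ identifies $C(x)$ outside a set of measure at most $(m-1)d$.*

*Proof.* Let $u_i$ be the mean of $g$ on $C_i$. For $x\in C_i$, put
$$\alpha(x)=1-\langle g(x),u_i\rangle,\qquad\beta(x)=\sum_{j\ne i}|\langle g(x),u_j\rangle|.$$
Both are nonnegative, and (6) gives $\mathbb E(\alpha+\beta)\le(m-1)d$. Let $\beta_i$ be the mean of $\beta$ on $C_i$. Then $|\langle u_i,u_j\rangle|\le\min\{\beta_i,\beta_j\}$ for $i\ne j$.

For $x\in C_i$ and $x'\in C_j$ with $i\ne j$,
$$K(x,x')=\langle g(x)-u_i,g(x')-u_j\rangle+\langle g(x),u_j\rangle+\langle u_i,g(x')\rangle-\langle u_i,u_j\rangle.$$
This is at most $\psi(x)+\psi(x')$, where $\psi=\frac12\|g-u_i\|^2+\beta+\frac12\beta_i\ge0$ on $C_i$. The functions $\|g-u_i\|^2$ and $\alpha$ have the same mean on $C_i$. Hence
$$\mathbb E_+\big[K\mathbf 1\{x^+\notin C(x)\}\big]\le2\varepsilon\,\mathbb E\psi=\varepsilon\,\mathbb E(\alpha+3\beta)\le3\varepsilon(m-1)d.$$
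Since $K=(1-a)(s-q)$, the first claim follows. For the second, take $\varepsilon=1$ and use $s\le1$ within parts.

For (ii), predict the $j$ that maximizes $\langle g(x),u_j\rangle$. These scores are linear in $f(x)$ up to a common constant. An error or a tie implies $\alpha(x)+\beta(x)\ge1$, so Markov's inequality applies. ∎

*Proof of Theorem 4.1(a).* Take $\mathcal P$ from Theorem 3.1. By Lemma B.5,
$$\mathcal L(f)-\mathcal L(f_{\mathcal P})\ge\Big(\frac\theta{264}-3m\Big)d(f,\mathcal P)\ge\frac m{33}\,d(f,\mathcal P).$$
The description of the minimizers follows from (2). ∎

*Proof of Theorem 4.1(b).* We distinguish two cases.

*Case 1: $\bar\kappa-\kappa_0<m/32$.* Let $\bar x$ be standard Gaussian in $\mathbb R^n$. Let each view be $(\bar x+\xi)/\sqrt2$, with independent standard Gaussian noise $\xi$. The positive-pair operator multiplies Hermite polynomials of degree $j$ by $2^{-j}$.

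For a balanced $\mathcal P$, put $h_i=(\mathbf 1_{C_i}-a)/\sqrt{a(1-a)}$. These functions have mean zero and variance one, and
$$s_{\mathcal P}(x,x')=\frac1m\sum_ih_i(x)h_i(x').$$
Write the linear part of $h_i$ as $cG$, with $G$ standard normal. Since $h_i$ takes only two values, $\Pr[|G-ch_i|\le r]\le4r/\sqrt{2\pi}$ for all $r\ge0$. Therefore
$$1-c^2=\mathbb E(G-ch_i)^2\ge\pi/24>1/8.$$
It follows that $\mathbb E_+h_i(x)h_i(x^+)\le c^2/2+(1-c^2)/4\le15/32$. Hence $\mathbb E_+s_{\mathcal P}\le15/32$.

The cosine similarity $s'$ satisfies $\mathbb E_+s'\to1/2$ as $n\to\infty$. For the path of Lemma B.4, we obtain
$$\mathcal L(f_t)-\mathcal L(f_{\mathcal P})\le t\Big(\frac{\bar\kappa-\kappa_0}m-\frac1{32}+o_n(1)\Big)+O(t^2),$$
uniformly in $\mathcal P$. This is negative for large $n$ and small $t$.

*Case 2: $\bar\kappa-\kappa_0\ge m/32$.* Now $0\le\kappa_1-\bar\kappa<m/32$ and $\kappa_2<\bar\kappa$. Divide $\mathcal X=\{1,\dots,m\}$ into pairs and at most one singleton. A natural sample is a block chosen in proportion to its size, and a view is a uniform element of that block. The only balanced partition consists of singletons. Let $v_i$ be its simplex vectors.

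Put $h_i=v_j-qv_i$ if $i$ has partner $j$, and $h_i=0$ if it has none. Let $f_t(i)$ be the normalization of $v_i+th_i$. Up to $O(t^2)$, the similarity of partners increases by $2(1-q^2)t$. A positive pair consists of two partners with probability at least $1/3$, and $1+q\ge1/2$. So $\mathbb E_+s$ increases by at least $(1-q)t/3-O(t^2)$.

All off-diagonal similarities are at least $c=q+2q(1-q)t-O(t^2)$. Also $T=0$ and $M=O(t^2)$. Taking $c_x=c$ in (4) gives
$$U(f_t)-U^*\le(\kappa_1-\bar\kappa)\,\mathbb E\int_a^1(Q_x-c)+O(t^2)=\frac{2(1-q)(\kappa_1-\bar\kappa)}m\,t+O(t^2).$$
The first-order coefficient is less than $(1-q)/16$, so the loss decreases for small $t$. ∎

*Proof of Corollary 4.2.* If $\|f-f_{\mathcal P}\|_\infty\le1/4$, then $|s-s_{\mathcal P}|\le1/2$. Every within-part similarity therefore exceeds every cross-part similarity. Thus $N(x)=C(x)$ and $\eta=d(f,\mathcal P)$. By (8) and Lemma B.5,
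$$\mathcal L(f)-\mathcal L(f_{\mathcal P})\ge(\theta/6-3m)\,d(f,\mathcal P)\ge0.\qquad∎$$

*Proof of Theorem 4.3.* Write $d=d(f,\mathcal P)$, and let $W=m\,\mathbb E\int_{C(x)}(1-s(x,\cdot))\,d\mu$. This is the within-part variance of $f$, summed over coordinates. The choice of $N(x)$ gives $T\le W/m$. Since $V\le(1-a)W$, inequality (7) and Lemma B.2 give
$$6(M+T+D)\ge d-2W/m.$$

Put $c=21m\varepsilon$, so that $0<c\le\theta_0\le\bar\kappa$. By Lemma B.1,
$$\begin{aligned}U(f)-U^*&\ge c(M+T+D)-\big(c+(\kappa_0-\bar\kappa)_+\big)T\\&\ge\frac72m\varepsilon d-\Big(28\varepsilon+\frac{(\kappa_0-\bar\kappa)_+}m\Big)W.\end{aligned}$$
The spectral gap, applied to each coordinate of $f$, and Lemma B.5 give
$$\mathbb E_+(s_{\mathcal P}-s)\ge\lambda W-3m\varepsilon d.$$
Adding the two estimates yields $\mathcal L(f)-\mathcal L(f_{\mathcal P})\ge m\varepsilon d/2$. ∎

*Proof of Theorem 4.5.* The output of the classifier in Assumption 4.4 is within total variation $\delta$ of uniform. Changing it on a set of measure at most $\delta$ gives a balanced partition $\mathcal Y=(Y_j)$ that predicts the label with error at most $2\delta$. In particular, $\operatorname{cut}(\mathcal Y)\le4\delta$.

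Take $\mathcal P$ from Theorem 3.1 and write $d=d(f,\mathcal P)$. Comparing $f$ with $f_{\mathcal Y}$ through (2) gives
$$\mathbb E_+(1-s)+\frac\theta{264}\,d\le\frac{4\delta}{1-a}+\Delta.$$
Let $B=\max\{1,792m/\theta\}(4\delta+\Delta)$. By Lemma B.5(i),
$$\operatorname{cut}(\mathcal P)\le(1-a)\big(\mathbb E_+(1-s)+3md\big)\le B.$$
The second inequality also gives $(m-1)d\le B/3$.

Consider the cells $C_i\cap Y_j$ of positive measure. Call a cell exceptional if its conditional escape probability is below $\phi$. There are at most $m$ exceptional cells. A positive pair changes cell with probability at most $2B$, so the other cells have total measure $\zeta\le2B/\phi$.

View the exceptional cells as edges between the parts of $\mathcal P$ and those of $\mathcal Y$. Take a maximum matching, of size $\nu$. By König's theorem, $\nu$ parts cover all exceptional cells, so $1-\zeta\le\nu/m$. The exceptional cells outside the matching have total measure at most $(m-\nu)/m\le\zeta$. After relabeling, $\mathcal P$ and $\mathcal Y$ therefore agree outside measure $2\zeta$.

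By Lemma B.5(ii) and $\phi\le1$,
$$\mathcal E(f)\le2\delta+2\zeta+(m-1)d\le\frac B2+\frac{4B}\phi+\frac B3\le\frac{5B}\phi.\qquad∎$$

*Proof of Proposition 4.6.* The construction uses feature suppression (Chen et al., 2021). Let $\bar x=(y,z)$ be uniform on $\{1,\dots,m\}\times\mathbb S^{k-1}$, with label $y$. A view moves $z$ by the diffusion generated by the spherical Laplacian for time $t/2$. Independently, it resamples $y$ with probability $\delta=kt$. Assumption 4.4 holds. Constants below may depend on $m,k,\tau$.

*Expansion.* The rearrangement inequality of Baernstein and Taylor (1976) states that, for bounded nondecreasing $G$, caps maximize $\iint_{A\times A}G(\langle z,z'\rangle)$ among sets $A$ of a given spherical measure. The heat kernel has this form, so caps minimize the escape probability.

In a cap of measure at most $m/(m+1)$, a fraction $\Omega(\sqrt t)$ of the points lie within $\sqrt t$ of the boundary. Each such point is within $O(\sqrt t)$ of a ball of radius $\sqrt t$ outside the cap. It therefore lies outside the cap at time $t$ with probability $\Omega(1)$.

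Among $m+1$ disjoint subsets of $\mathcal X$, one has measure at most $1/(m+1)$. All its slices at fixed $y$ have spherical measure at most $m/(m+1)$. Restricting to the event that neither view resamples $y$ gives $\phi=\Omega(\sqrt t)$. Theorem 4.5 now proves the claim with selection.

*Alignment.* The eigenvalues of the positive-pair operator are $e^{-tj(j+k-2)}$ for $j\ge0$, each multiplied by $1$ or by $(1-kt)^2$. The largest nontrivial one is $\Lambda=e^{-(k-1)t}$, and its eigenspace consists of the linear functions of $z$. Hence
$$\mathbb E_+s\le\Lambda+(1-\Lambda)M, \tag{9}$$
with equality only if $f$ depends on $z$ alone.

*The plain negative term.* We need a quantitative form of the uniformity result of Wang and Isola (2020). Let $\gamma=\mathcal N(0,I_k/\tau)$, and let $H(w)$ be the spherical average of $e^{\langle w,v\rangle}$ over $v$. Put $p_v(w)=e^{\langle w,v\rangle}/H(w)$, and let $\pi$ be the probability measure proportional to $H^2\,d\gamma$.

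By rotation invariance, $\int p_v\,d\pi=1$ for every unit vector $v$. The Gaussian moment generating function gives
$$e^{\langle v,v'\rangle/\tau}=A_0\int p_vp_{v'}\,d\pi$$
for a constant $A_0$. With $\bar p=\mathbb Ep_{f(x)}$, Jensen's inequality yields
$$U(f)\ge\tau\log A_0+\tau\int\bar p\log\bar p\,d\pi.$$
If $f(x)$ is uniform on the sphere, then $\bar p=1$ and $U(f)=\tau\log A_0$.

By symmetry, $\int(w/\|w\|)\,p_v\,d\pi=cv$ for some $c>0$. Thus $\|\bar p-1\|_{L^1(\pi)}\ge c\sqrt M$, and Pinsker's inequality gives
$$U(f)\ge\tau\log A_0+\tau c^2M/2.$$

Take $t$ so small that $1-\Lambda\le\tau c^2/2$. Together with (9), this shows that the plain loss is at least $\tau\log A_0-\Lambda$. The map $f(y,z)=z$ attains this value. Every minimizer must attain equality in (9), and so depends only on $z$. Since $z$ is independent of the label, its error is $1-1/m$. ∎
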